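\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vmax}{\overline{v}}
\newcommand{\vmin}{\underline{v}}
\newcommand{\eps}{\varepsilon}

\title{Herding on Algorithmic Rankings:\\ How Higher Accuracy Can Leave a Market with a Worse Candidate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donahue, Immorlica and Lucier study a firm that selects a candidate using a noisy ranking and a free/busy signal. We let the signal come from the market itself. Bayesian firms arrive in sequence, each with its own Plackett--Luce ranking, and the busy candidate is the one whom the previous firm picked. For every bounded value distribution, we determine which candidates can prevail in the large-market limit. Either firms never pick the busy candidate, or they eventually herd on one candidate whose value clears an explicit reservation value. The reservation value solves an equation of the form found in Pandora's box problem, in which \emph{the accuracy of the ranking acts as a search cost}.

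As a result, accuracy can harm the firms themselves. Without a busy penalty, long-run welfare tends to the first best as the ranking becomes uninformative. For atomless values, every accuracy level that produces herding is strictly outperformed in the long run by some lower level. For any busy penalty and any two accuracy levels, there is a three-valued market in which the less accurate tool leads to a best candidate almost surely, while the more accurate tool yields an arbitrarily small fraction of that welfare. These comparisons carry over to large finite markets with $N$ candidates and up to $N^{\alpha}$ firms, for some $\alpha>1$.
\end{abstract}

\section{Introduction}

Suppose that you need a contractor. A platform ranks the applicants for you, and marks one of them as busy because the previous client has just hired her. The mark speaks in her favor: that client also had a ranking, and also knew whom the client before had hired. You will therefore choose her unless your own ranking puts her very low, in which case you will take the first free name on the list. Your choice then becomes the mark that the next client sees.

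Over time, this chain of clients searches through the pool. Weak contractors are dropped quickly, and strong ones are kept for longer. Does the search end? If it does, how good is the contractor on whom it ends? Will that contractor be better if the platform improves its ranking?

We answer these questions for Plackett--Luce rankings in a large market where a candidate stays busy for one period. If the penalty for hiring a busy candidate is below an explicit threshold, the search ends with probability one. The candidates on whom it can end are, apart from a boundary case, exactly those above a \emph{reservation value} $v^*$ (Theorem~\ref{thm:main}). Let $V$ be the value of the top-ranked free candidate, and let $\theta$ be the accuracy of the tool. With no busy penalty and small $\theta$, the reservation value satisfies
\[
\E[(V-v^*)^+]\;\approx\;\theta\cdot\operatorname{Var}(V).
\]
This is the cutoff that a single searcher would use if each draw cost $\theta\operatorname{Var}(V)$ \cite{weitzman}. Our firms pay nothing to search and care nothing about their successors. The effective cost is created by the accuracy of the ranking, and it vanishes as the ranking becomes useless.

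Three consequences follow, all concerning long-run welfare.
\begin{enumerate}
\item \emph{The reversal is general.} For every bounded value distribution without an atom at its maximum, and every accuracy at which firms herd, some less accurate tool makes firms strictly better off. Without a busy penalty, welfare tends to the first best as accuracy tends to zero (Theorem~\ref{thm:reversal}).
\item \emph{The loss can be almost total.} For any busy penalty and any increase in accuracy, however small, there is a three-valued market in which that increase destroys all but an arbitrarily small fraction of welfare (Theorem~\ref{thm:collapse}).
\item \emph{The coarseness of the signal matters.} In the setting of item 1, if firms also see how long the candidate has been busy, then lowering accuracy no longer brings the herd close to the best value (Theorem~\ref{thm:tenure}).
\end{enumerate}

\noindent\textbf{Motivation:} Donahue, Immorlica and Lucier \cite{dil} ask whether a more accurate algorithm can make things worse when its users combine it with other information. They find such effects on indirect measures, such as how often busy candidates are picked. In their superstar model, where statuses are exogenous, the welfare of the firm rises with accuracy. They also point out that herding has received little attention in ranking settings, and they simulate a market in which statuses result from earlier hires. We analyze a version of that market in which every firm best responds. There, accuracy can harm the users of the tool, even though they are rational, have identical preferences and receive independent rankings.

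\noindent\textbf{Summary:} Section~\ref{sec:model} gives the model and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:strategy} derives the optimal strategies and the reservation value. Section~\ref{sec:welfare} draws the welfare consequences. Section~\ref{sec:finite} shows that the large market describes finite markets over a horizon that is superlinear in the number of candidates. Section~\ref{sec:discussion} discusses the results and their limits. Proofs are in the appendix.

\section{Model, notation, and assumptions}\label{sec:model}

\textbf{Model and notation:} There are $N$ candidates, with values $v_1,\dots,v_N\in[0,\vmax]$. Firms know this list of values but not which candidate has which value. As $N\to\infty$, the empirical distribution of the values converges weakly to a distribution $F$. The support of $F$ has minimum $\vmin$ and maximum $\vmax$, with $0\le \vmin<\vmax<\infty$. We write $x\wedge y=\min\{x,y\}$.

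\noindent\textbf{Permutation distribution:} Each firm receives an independent Plackett--Luce ranking \cite{luce,plackett}, obtained by adding i.i.d.\ Gumbel noise of scale $1/\theta$ to the values and sorting. We call $\theta>0$ the \emph{accuracy}; as in \cite{dil}, greater accuracy means less noise. We use a standard equivalent description. Put $\lambda(v)=e^{\theta v}$, give each candidate $i$ an independent exponential time $T_i$ of rate $\lambda(v_i)$, and list the candidates in increasing order of time.

\noindent\textbf{Firm strategy:} Firms $t=1,2,\dots$ each pick one candidate. Firm $1$ finds everyone free. For firm $t+1$, the candidate picked by firm $t$ is busy and all others are free. A firm knows its own index and observes the status at each position of its ranking. Thus its only observation is the position of the busy candidate. Picking a candidate of value $v$ gives utility $v$ if she is free and $v/\gamma$ if she is busy, where $\gamma\ge1$ is the \emph{busy penalty}. Each firm maximizes its expected utility given the strategies of its predecessors, breaking ties arbitrarily. A firm $t\ge 2$ that picks a free candidate is said to \emph{switch}. The value of firm $t$'s pick is $V_t$.

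The rankings, observations and utilities are those of \cite{dil}. The dynamics are a variant of those simulated in \cite[Appendix A]{dil}, where busy candidates are released at random times.

\noindent\textbf{Large-market model:} As $N\to\infty$, the value of the top-ranked candidate has the distribution $\nu$ and mean $m$ given by
\[
\nu(dv)=\frac{e^{\theta v}F(dv)}{\int e^{\theta u}F(du)},\qquad m=m(\theta)=\int v\,d\nu .
\]
The function $m(\cdot)$ is continuous and strictly increasing on $[0,\infty)$, with values in $(\vmin,\vmax)$. A candidate with time $x$ appears a fraction $1-\int e^{-\lambda(u)x}F(du)$ of the way down the list, so her position reveals her time. This suggests the following limit model, which Section~\ref{sec:finite} justifies.

\begin{definition}[Large market]\label{def:large}
The value $V_1$ is drawn from $\nu$. Firm $t+1$ observes a fresh exponential variable $X_t$ of rate $\lambda(V_t)$. It either keeps the busy candidate, so that $V_{t+1}=V_t$ and its utility is $V_t/\gamma$, or it switches, so that $V_{t+1}$ is an independent draw from $\nu$ and its utility is $V_{t+1}$. The \emph{long-run welfare} $W(\theta)$ is the limit of firm $t$'s expected utility as $t\to\infty$.
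\end{definition}

We write $\mu_t$ for the law of $V_t$ and $f_t$ for the probability that firm $t+1$ switches. We also use
\[
c=\gamma m,\qquad \psi(v)=e^{\theta v}(v-c),\qquad H(a)=\int\psi(v\wedge a)\,\nu(dv).
\]
Here $c$ is the expected value that a busy candidate needs in order to be worth keeping.

\section{Related work}\label{sec:related}

Our starting point is \cite{dil}, which shows that for common ranking models a firm need only compare the first free and the first busy candidate. That paper also introduces strategies that look for a preferred status within a window at the top of the list. Its theorems take the statuses to be independent with fixed probabilities. Its simulations suggest that when other firms favor busy candidates, a best-responding firm widens its window. We find the limit of this feedback for one-period busy spells.

Herding goes back to Banerjee \cite{banerjee} and Bikhchandani, Hirshleifer and Welch \cite{bhw}, and Smith and S{\o}rensen \cite{ss} tie it to the boundedness of private beliefs. Learning from the immediate predecessor is studied in \cite{cover,ck,adlo}. Kartik, Lee, Liu and Rappoport \cite{kllr} allow general states, actions and networks, and give conditions for learning together with a lower bound on long-run welfare. We specialize to rankings and let the number of alternatives grow with the number of agents, which allows us to locate the point at which learning stops. Haddadan and Gao \cite{hg} study social learning of a ranking in a different model, where agents receive noisy pairwise comparisons and condition on earlier actions about the same pair.

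It is known that better information need not help a group. The closest result to our reversal that we know of is by Koh and Li \cite{kl}, who show that slowing social learning can restore efficiency. In their model, agents' differing tastes keep both actions in use while beliefs move slowly. Our firms have identical tastes, and exploration comes from their inability to tell a well-tested candidate from a new one. The idea that pooling histories can induce exploration is due to the literature on incentivized exploration \cite{kmp,imsw}, where a planner designs the pooling. Here the free/busy mark does it without a planner. Eyster, Galeotti, Kartik and Rabin \cite{egkr} show that congestion costs can improve social learning, and the role of the busy penalty below is an instance of that idea. Harms from accurate algorithms also arise through correlated decisions \cite{kr} and through competition among providers \cite{jjsh}, neither of which is present here.

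Finally, reservation values are classical in search theory \cite{weitzman}. They appear in social learning when agents themselves conduct costly searches \cite{mfp,imt}. In our model there is no search cost, and no firm ever observes a value.

\section{Large market: optimal selection strategies}\label{sec:strategy}

We first describe what one firm does, and then follow the market over time. Proofs for this section are in Appendix~\ref{app:strategy}. The optimal strategy is a first-busy strategy with a window, in the terminology of \cite{dil}.

\begin{lemma}\label{lem:window}
For each $t$ there is $\tau_t\in[0,\infty)$ such that firm $t+1$ keeps the busy candidate if $X_t<\tau_t$ and switches if $X_t>\tau_t$. With $q_t(v)=e^{-\lambda(v)\tau_t}$,
\begin{equation}\label{eq:recursion}
f_t=\int q_t\,d\mu_t,\qquad \mu_{t+1}=(1-q_t)\mu_t+f_t\,\nu .
\end{equation}
Moreover, $\tau_t>0$ if and only if $\int\psi\,d\mu_t>0$, and in that case
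\begin{equation}\label{eq:indiff}
\int\psi\,q_t\,d\mu_t=0 .
\end{equation}
\end{lemma}

Equation \eqref{eq:indiff} says that the firm is indifferent at the edge of its window. It has a second reading, because $q_t\mu_t$ is the mass of candidates who are dropped at step $t$. The dropped candidates always have mean $\psi$ equal to zero, whatever the window may be. This gives a conservation law that lets us analyze the market without computing the windows.

\begin{definition}
The market is in the \emph{herding regime} if $m(2\theta)>\gamma\, m(\theta)$, or equivalently if $\int\psi\,d\nu>0$.
\end{definition}

When $\gamma=1$, every accuracy is in the herding regime.

\begin{lemma}\label{lem:conservation}
Let $K_t=1+f_1+\dots+f_{t-1}$, the expected number of candidates tried by the first $t$ firms. In the herding regime, every $\tau_t$ is positive and
\[
\int\psi\,d\mu_t=K_t\int\psi\,d\nu .
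\]
\end{lemma}

The left side is bounded, so the market tries only finitely many candidates. The next lemma defines the value that governs where it stops.

\begin{lemma}\label{lem:root}
In the herding regime there is a unique $v^*\in[0,\vmax]$ with $H(v^*)=0$. It lies in $(c,\vmax)$, and $H$ is negative below $v^*$ and positive above it.
\end{lemma}

\begin{theorem}[Reservation value]\label{thm:main}
Consider the large market, with any $F$, $\theta$ and $\gamma$.
\begin{enumerate}
\item[(a)] Outside the herding regime, every firm picks the first free candidate, and $W(\theta)=m$.
\item[(b)] In the herding regime, $\tau_t\to\infty$, and almost surely all sufficiently late firms pick the same candidate. Her value $V_\infty$ has a bounded nondecreasing density with respect to $\nu$. This density is zero $\nu$-almost everywhere below $v^*$ and positive $\nu$-almost everywhere above $v^*$. The long-run welfare is $W(\theta)=\E[V_\infty]/\gamma$, and the expected number of candidates ever tried is $K=\E[\psi(V_\infty)]/\int\psi\,d\nu$.
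\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In the herding regime, some cutoff $a$ separates the values that are eventually dropped from those that can survive forever. Consider all candidates dropped after a late date. As many candidates enter as are dropped, and every entrant below $a$ is dropped in turn. Late entrants above $a$ almost always stay. The candidates they displace turn out to have values close to $a$: lower values have already been removed, and higher values are dropped too rarely. So the dropped values are distributed like $V\wedge a$ with $V\sim\nu$. By \eqref{eq:indiff} their mean $\psi$ is zero, which says that $H(a)=0$. The full proof also handles atoms and gaps in $F$.
\end{proof}

To interpret $v^*$, let $V\sim\nu$ and $U=V\wedge v^*$. Rearranging $H(v^*)=0$ gives
\begin{equation}\label{eq:pandora}
\E[(V-v^*)^+]\;=\;\frac{\operatorname{Cov}(e^{\theta U},U)}{\E[e^{\theta U}]}\;-\;(\gamma-1)\,m .
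\end{equation}
This is Weitzman's equation, with the right side in place of the search cost. The first term is the integral over $z\in[0,\theta]$ of the variance of $U$ under the tilt $e^{zU}$, so it is at most $\theta\vmax^2/4$. The second term shows that the busy penalty acts as a search subsidy. For example, if $F$ is uniform on $[0,1]$ and $\gamma=1$, then \eqref{eq:pandora} gives $1-v^*\sim\sqrt{\theta/6}$ as $\theta\to0$.

\section{Large market: welfare implications}\label{sec:welfare}

We now vary the accuracy of the tool and the side information shown with it. Proofs for this section are in Appendix~\ref{app:welfare}.

\subsection{Welfare of firms}

Fix $F$ and $\gamma$. Let $\Theta$ be the set of accuracies in the herding regime, suppose that it is nonempty, and put $\theta_0=\inf\Theta$. For $\gamma=1$ we have $\Theta=(0,\infty)$ and $\theta_0=0$.

\begin{theorem}\label{thm:reversal}
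In the large market:
\begin{enumerate}
\item[(a)] As $\theta$ decreases to $\theta_0$ within $\Theta$, we have $v^*\to\vmax$ and $W(\theta)\to\vmax/\gamma$. In particular, if $\gamma=1$ then $W(\theta)\to\vmax$ as $\theta\to0$.
\item[(b)] If $F$ has no atom at $\vmax$, then for every $\theta\in\Theta$ there is $\theta'\in\Theta$ with $\theta'<\theta$ and $W(\theta')>W(\theta)$.
\item[(c)] For fixed $\theta$, we have $v^*\to\vmax$ as $\gamma$ increases to $m(2\theta)/m(\theta)$.
\end{enumerate}
\end{theorem}

For intuition, take $\gamma=1$. A busy candidate at the edge of the window is as good, on average, as a new one. With a weak ranking, those beyond the edge are only slightly worse, so each switch improves the market very little. The busy mark then gains authority slowly, and firms go on dropping candidates who are well above average. With a stronger ranking, the mark becomes convincing after a few switches, and it protects whichever reasonably good candidate holds it.

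When $\gamma=1$ we also have $W(\theta)\ge m(\theta)\to\vmax$ as $\theta\to\infty$. Very poor tools and very good tools are therefore both nearly optimal in the long run, and the losses occur in between. They can be as large as one likes.

\begin{theorem}\label{thm:collapse}
For every $\gamma\ge1$, all $0<\theta'<\theta$ and every $\eps\in(0,1)$, there is a distribution $F$ on three values with the following properties in the large market. Both accuracies are in the herding regime, and neither reservation value is an atom of $F$. At accuracy $\theta'$, we have $V_\infty=\vmax$ almost surely. At accuracy $\theta$,
\[
W(\theta)\le\eps\, W(\theta').
\]
\end{theorem}

The construction has many worthless candidates, a few adequate ones and still fewer excellent ones. The increase in accuracy moves $v^*$ below the adequate value. Three values are necessary: with two, Theorem~\ref{thm:main} shows that every herd settles on the higher one.

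\subsection{Showing more side information}

A platform could also display the length of the current busy spell, meaning the number of consecutive firms that have picked the busy candidate. Given the behavior of its predecessors, no firm is hurt by seeing this number. Let $W^{\mathrm{len}}(\theta)$ be the long-run welfare of the large market when all firms see it.

\begin{theorem}\label{thm:tenure}
Suppose that $F$ has no atom at $\vmax$. There is $\Delta>0$ such that $W^{\mathrm{len}}(\theta)\le\vmax/\gamma-\Delta$ for all $\theta\in\Theta$ sufficiently close to $\theta_0$. Hence $W^{\mathrm{len}}(\theta)<W(\theta)$ for all $\theta\in\Theta$ sufficiently close to $\theta_0$.
\end{theorem}

So weak rankings alone do not bring the herd to the best candidates. It also matters that the status hides how long its holder has been tested.

\section{Beyond the large market}\label{sec:finite}

The large market lets $N$ tend to infinity before $t$ does. One might suspect that its conclusions hold only while firms are very few compared with candidates. We show that they persist even when firms outnumber candidates. We return to the finite model of Section~\ref{sec:model}, where firms are not required to use window strategies, and write $V_t^N$ for the value of firm $t$'s pick. Proofs are in Appendix~\ref{app:finite}.

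\begin{theorem}\label{thm:finite}
Fix $F$, $\theta$ and $\gamma$, and let firms break ties in any way.
\begin{enumerate}
\item[(a)] For each fixed $t$, $V_t^N$ converges in distribution to $V_t$ as $N\to\infty$.
\item[(b)] Suppose that the market is in the herding regime and that $F$ has no atom at $v^*$. Let $0<\alpha<e^{\theta(c-\vmin)}$; this upper limit exceeds $1$. If $t_N\to\infty$ and $t_N\le N^\alpha$, then $V_{t_N}^N$ converges in distribution to $V_\infty$, and the expected utility of firm $t_N$ converges to $W(\theta)$.
\end{enumerate}
\end{theorem}

Part (b) does not follow from part (a), because small errors could build up over $N^\alpha$ steps. We prove a one-sided version of \eqref{eq:indiff} whose main error term is a small multiple of the switching probability. A potential function then bounds the total number of late switches.

Let $A_N(\theta)$ be the average expected utility of the first $N$ firms in a market with $N$ candidates. Under the assumptions of part (b), $A_N(\theta)\to W(\theta)$. This gives the following.

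\begin{corollary}\label{cor:finite}
If $F$ is atomless and $\theta\in\Theta$, there is $\theta'<\theta$ with $A_N(\theta')>A_N(\theta)$ for all large $N$. For the distribution in Theorem~\ref{thm:collapse}, $A_N(\theta)\le2\eps A_N(\theta')$ for all large $N$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have studied a market in which the side information that accompanies a ranking is produced by earlier users of the same tool.

\noindent\textbf{Firms' strategies:} In the large market, each firm uses a simple window rule. In the herding regime, the firms together carry out a search that ends above a reservation value. Although the windows are defined only implicitly, the reservation value is the root of one explicit equation.

\noindent\textbf{Welfare:} A better ranking helps the first firm, but it also makes later firms quicker to trust the busy mark. The second effect can outweigh the first by any factor.

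\noindent\textbf{Implications:} An evaluation of a new ranking tool that holds the statuses fixed can get the sign of its long-run effect wrong. Theorem~\ref{thm:reversal}(c) suggests a remedy that does not degrade the tool. A surcharge on busy candidates, which raises the effective $\gamma$, can bring $v^*$ arbitrarily close to $\vmax$. It must be set with care, because once $\gamma$ reaches $m(2\theta)/m(\theta)$ the market accumulates no information at all.

\noindent\textbf{Extensions:} Our results have three main limits. First, they concern the long run at each fixed accuracy, and we prove no upper bound on how long that takes. Convergence is not uniform in $\theta$: for $\gamma=1$ and small $\theta$, Lemma~\ref{lem:conservation} gives $\E[V_t]-m=O(t\theta)$, so early firms gain little from a weak tool. The best accuracy for a given horizon is open. Second, we claim nothing about horizons longer than those in Theorem~\ref{thm:finite}. Once the window reaches the last few positions of a finite list, \eqref{eq:indiff} need not hold even approximately, and the outcome may change. Third, the proofs use the Plackett--Luce model and the presence of exactly one busy candidate. Other noise distributions, overlapping busy spells and simultaneous hiring may behave differently.

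\appendix

\section{Proofs for Section \ref{sec:strategy}}\label{app:strategy}

Throughout the appendices, $L=e^{\theta\vmax}$, so that $1\le\lambda\le L$ on $[0,\vmax]$. The function $\psi$ is negative below $c$, zero at $c$, and strictly increasing above $c$. Hence
\begin{equation}\label{eq:min}
\psi(v\wedge a)=\min\{\psi(v),\psi(a)\}\qquad\text{for } a\ge c .
\end{equation}
Also $H(\vmax)=\int\psi\,d\nu=(m(2\theta)-c)\int\lambda\,d\nu$. In particular, $c<m(2\theta)<\vmax$ in the herding regime.

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Suppose inductively that $\mu_t$ has the same support as $F$. The posterior mean of $V_t$ given $X_t=x$ is
\[
M_t(x)=\frac{\int v\,\lambda(v)e^{-\lambda(v)x}\,d\mu_t}{\int\lambda(v)e^{-\lambda(v)x}\,d\mu_t}.
\]
Its derivative is minus the posterior covariance of $v$ and $\lambda(v)$, so $M_t$ is strictly decreasing. As $x\to\infty$ it tends to $\vmin<c$. The firm compares $M_t(x)/\gamma$ with $m$, so it uses the threshold $\tau_t=\min\{x\ge0:M_t(x)\le c\}$.

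A candidate of value $v$ is dropped with probability $q_t(v)$, which gives \eqref{eq:recursion}. Since $f_t>0$, the support is preserved. Finally, $\tau_t>0$ if and only if $M_t(0)>c$, that is, $\int\psi\,d\mu_t>0$. In that case $M_t(\tau_t)=c$, which is \eqref{eq:indiff}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conservation}]
The identity holds for $t=1$. If it holds for $t$, then $\int\psi\,d\mu_t>0$, so $\tau_t>0$ and \eqref{eq:indiff} applies. By \eqref{eq:recursion}, $\int\psi\,d\mu_{t+1}=\int\psi\,d\mu_t+f_t\int\psi\,d\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
For $a\le c$, the integrand of $H(a)$ is nonpositive. It is negative on $[0,c)$, which has positive mass, so $H(a)<0$. For $c\le a<a'\le\vmax$, the difference $\psi(v\wedge a')-\psi(v\wedge a)$ is nonnegative. It is positive on $(a,\vmax]$, which has positive mass. Thus $H$ is strictly increasing on $[c,\vmax]$; this step needs only $c<\vmax$. Since $H$ is continuous and $H(\vmax)>0$, the lemma follows.
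\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Outside the herding regime, $\tau_1=0$ by Lemma~\ref{lem:window}. Then $\mu_2=\nu$, and the same holds at every step. This proves (a). Now assume the herding regime.

\medskip\noindent\textbf{Convergence.} By Lemma~\ref{lem:conservation}, $K_t$ increases to a finite limit $K$. So $\sum_tf_t<\infty$, and almost surely there are finitely many switches. Thus $V_t$ is eventually constant, and $\mu_t$ converges in total variation to the law $\mu_\infty$ of $V_\infty$. The formulas for $W$ and $K$ follow. Since $f_t\ge e^{-L\tau_t}$, we have $\tau_t\to\infty$. Consequently
\begin{equation}\label{eq:ratio}
q_t(b)/q_t(a)\to0\qquad\text{whenever } a<b .
\end{equation}

Define $g_1=1$ and $g_{t+1}=(1-q_t)g_t+f_t$ on $[0,\vmax]$, so that $\mu_t=g_t\nu$. By induction, $g_t$ is nondecreasing in $v$ and
\begin{equation}\label{eq:gbounds}
\prod_{u<t}(1-q_u)\le g_t\le K_t .
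\end{equation}
The sequence $g_t-K_t$ is nonincreasing in $t$ and bounded. So $g_t$ converges pointwise to a nondecreasing function $g_\infty\le K$, which is the density of $\mu_\infty$. Put $R_s=\sum_{t\ge s}f_t>0$. Summing the recursion gives
\begin{equation}\label{eq:flow}
\sum_{t\ge s}q_tg_t=R_s+g_s-g_\infty .
\end{equation}

Let $S=\{v\in[0,\vmax]:\sum_tq_t(v)<\infty\}$, and let $D=[0,\vmax]\setminus S$. The set $S$ is closed upward. On $S$ we have $g_t\ge G:=\prod_{u\ge1}(1-q_u)>0$ for all $t$, because every $q_u<1$. On $D$ we have $g_\infty=0$, because the left side of \eqref{eq:flow} is finite. In particular $\nu(S)>0$. It remains to show that
\[
\nu(S\cap[0,v^*))=0\qquad\text{and}\qquad\nu(D\cap(v^*,\vmax])=0 .
\]

Let $\rho_s=R_s^{-1}\sum_{t\ge s}q_t\mu_t$. This probability measure describes the candidates dropped from step $s$ on. By \eqref{eq:indiff} and \eqref{eq:flow},
\begin{equation}\label{eq:rho}
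\int\psi\,d\rho_s=0,\qquad\text{and}\qquad \rho_s=\nu+\mu_s/R_s\ \text{ on } D .
\end{equation}

\medskip\noindent\textbf{Values below $v^*$ do not survive.} Let $a=\inf\{x:\nu(S\cap[0,x])>0\}$. Then $D\subseteq[0,a]$ and $\nu(S\cap[0,a))=0$. For $\eta>0$,
\[
f_t\ge q_t(a+\eta)\int_{S\cap[0,a+\eta]}G\,d\nu ,
\]
and the integral is a positive constant. The measure $q_t\mu_t$ gives mass at most $q_t(a+2\eta)$ to values above $a+2\eta$. By \eqref{eq:ratio}, this mass is $o(f_t)$. Hence the mass of $\rho_s$ above $a+2\eta$ tends to zero as $s\to\infty$.

By \eqref{eq:rho}, $\rho_s$ is the restriction of $\nu$ to $D$ plus a nonnegative measure of total mass $\nu(S)$. Letting $s\to\infty$ and then $\eta\to0$ in $\int\psi\,d\rho_s=0$, we obtain
\[
0\le\int_D\psi\,d\nu+\nu(S)\max_{[0,a]}\psi .
\]
If $a<c$, the right side is negative. So $a\ge c$, the maximum is $\psi(a)$, and the right side equals $H(a)$. Lemma~\ref{lem:root} gives $a\ge v^*$, as required.

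\medskip\noindent\textbf{Values above $v^*$ can survive.} Suppose that $\nu(D\cap(v^*,\vmax])>0$. Choose new numbers $v^*<a<b$ with $\nu(D\cap[b,\vmax])>0$. Then $[0,b]\subseteq D$. We claim that
\begin{equation}\label{eq:liminf}
\liminf_{s\to\infty}\mu_s([0,a])/R_s=0 .
\end{equation}
If not, there is $\kappa>0$ such that $\mu_t([0,a])\ge\kappa R_t$ for all large $t$. Then $R_t-R_{t+1}=f_t\ge\kappa q_t(a)R_t$ for these $t$. So, for a constant $C$,
\[
R_t\le C\exp\Big(-\kappa\sum_{u<t}q_u(a)\Big).
\]
On the other hand, $R_t\ge\mu_t(D)$ by \eqref{eq:rho}. Using \eqref{eq:gbounds}, and $1-q\ge e^{-2q}$ for $0\le q\le1/2$, we get a constant $C'>0$ with
\[
R_t\ge\nu(D\cap[b,\vmax])\prod_{u<t}(1-q_u(b))\ge C'\exp\Big(-2\sum_{u<t}q_u(b)\Big).
\]
These bounds are incompatible, since $\sum_uq_u(b)=\infty$ and $q_u(a)/q_u(b)\to\infty$. This proves \eqref{eq:liminf}.

Along a subsequence attaining \eqref{eq:liminf}, equation \eqref{eq:rho} shows that the restriction of $\rho_s$ to $[0,a]$ converges in total variation to that of $\nu$. The function $\psi(v\wedge a)$ is constant above $a$. So, by \eqref{eq:min},
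\[
0=\int\psi\,d\rho_s\ge\int\psi(v\wedge a)\,d\rho_s\longrightarrow H(a)>0 ,
\]
a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec:welfare}}\label{app:welfare}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
The set $\Theta$ is open in $(0,\infty)$, so $\theta_0\notin\Theta$. We have $m(2\theta_0)=\gamma m(\theta_0)$. If $\theta_0>0$, this follows from continuity. If $\theta_0=0$, continuity gives $m(0)\ge\gamma m(0)$, which forces $\gamma=1$.

At the parameters $(\theta_0,\gamma)$ we therefore have $c=m(2\theta_0)<\vmax$ and $H(\vmax)=0$. The strict monotonicity in the proof of Lemma~\ref{lem:root}, which also holds at accuracy zero, gives $H(a)<0$ for every $a\in(c,\vmax)$. For fixed $a$, the quantity $H(a)$ is continuous in $(\theta,\gamma)$. So $v^*>a$ for all nearby parameters in the herding regime. Since $v^*\le V_\infty\le\vmax$ almost surely, this proves (a). The same argument at the parameters $(\theta,m(2\theta)/m(\theta))$ proves (c).

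For (b), $\mu_\infty$ has a density with respect to $F$, so it has no atom at $\vmax$. Thus $W(\theta)<\vmax/\gamma$, and (a) supplies $\theta'$.
\end{proof}

The proof of Theorem~\ref{thm:collapse} uses a bound on the number of candidates tried.

\begin{lemma}\label{lem:K}
In the herding regime, $g_\infty\le K\le\psi(a)/H(a)$ for every $a\in(v^*,\vmax]$.
\end{lemma}
\begin{proof}
We have already shown that $g_\infty\le K$. By the formula for $K$ and by \eqref{eq:min},
\[
0=\int\psi\,(K-g_\infty)\,d\nu\ge\int\psi(v\wedge a)(K-g_\infty)\,d\nu\ge KH(a)-\psi(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We will choose $0<d<\vmax$ and $w>0$ with $e^{\theta'd}\ge\gamma$. Let $F$ put mass $p$ on $d$, mass $pw$ on $\vmax$, and the remaining mass on $0$. The number $p>0$ is chosen last and is small. At accuracy $z\in\{\theta',\theta\}$,
\[
c=\gamma p\,(de^{zd}+w\vmax e^{z\vmax})+O(p^2).
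\]
Therefore, as $p\to0$,
\begin{align*}
H(\vmax)/p&\to de^{zd}(e^{zd}-\gamma)+w\vmax e^{z\vmax}(e^{z\vmax}-\gamma)>0,\\
H(d)/p&\to h(z):=de^{zd}(e^{zd}-\gamma)-we^{z\vmax}(\gamma\vmax-de^{zd}).
\end{align*}
So both accuracies are in the herding regime for small $p$.

Suppose that $h(\theta')<0<h(\theta)$, and let $p$ be small. At accuracy $\theta'$ we have $d<v^*<\vmax$, so $V_\infty=\vmax$ almost surely. At accuracy $\theta$ we have $0<v^*<d$, and Lemma~\ref{lem:K} gives
\[
\Pr[V_\infty=\vmax]\le\frac{\psi(d)\,\nu(\{\vmax\})}{H(d)}\xrightarrow[p\to0]{}\frac{d\,w\,e^{\theta(d+\vmax)}}{h(\theta)}=:r .
\]
Since $W(\theta)/W(\theta')\le d/\vmax+\Pr[V_\infty=\vmax]$, it suffices to arrange that
\[
h(\theta')<0<h(\theta),\qquad d/\vmax\le\eps/2,\qquad r<\eps/2 .
\]

\noindent\textbf{Case 1: $\gamma>1$.} Take $d=(\ln\gamma)/\theta'$ and $\vmax=2d/\eps$. Then $h(\theta')=-w\gamma e^{\theta'\vmax}(\vmax-d)<0$. As $w\to0$, $h(\theta)$ tends to $de^{\theta d}(e^{\theta d}-\gamma)>0$, and so $r\to0$. A small $w$ works.

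\noindent\textbf{Case 2: $\gamma=1$.} Take $\vmax=1/\theta$. The function $ze^{-z\vmax}$ is strictly increasing on $[0,\theta]$, so we can choose $\kappa$ with
\[
\theta'e^{-\theta'\vmax}<\kappa\vmax<\theta e^{-\theta\vmax}.
\]
Put $w=\kappa d^2$. As $d\to0$, $h(z)/d^2\to z-\kappa\vmax e^{z\vmax}$. This limit is negative at $\theta'$ and positive at $\theta$, so $r=O(d)$. A small $d$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tenure}]
Let $\theta\in\Theta$. Every spell starts with a draw from $\nu$ that is independent of the past. By induction on $n$, and by the argument of Lemma~\ref{lem:window}, a candidate whose spell has length $n$ has a value distribution proportional to $G_n\nu$, and she faces a threshold $\xi_n$ that depends only on $n$. Here
\[
G_1=1,\qquad G_{n+1}=(1-e^{-\lambda\xi_n})\,G_n .
\]
If $\int\psi G_n\,d\nu>0$, then $\xi_n>0$ and $\int\psi e^{-\lambda\xi_n}G_n\,d\nu=0$. Writing $G_\infty$ for the decreasing limit of $G_n$, induction and dominated convergence give
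\begin{equation}\label{eq:lencons}
\int\psi G_n\,d\nu=\int\psi G_\infty\,d\nu=\int\psi\,d\nu>0\qquad\text{for all } n .
\end{equation}
Each spell thus lasts forever with probability $Z=\int G_\infty\,d\nu>0$. Almost surely some spell does, and the final value has density $G_\infty/Z$ with respect to $\nu$. We will bound this density by a constant, uniformly for $\theta$ near $\theta_0$. All constants below are uniform in this sense.

Fix $a$ and $b$ with $\gamma m(\theta_0)<a<b<\vmax$. For $\theta$ near $\theta_0$, we have $c<a$, the number $L$ is bounded, and $\nu([b,\vmax])$ is bounded away from zero. So there are constants $\kappa>0$ and $\Gamma>1$ with
\[
\psi(b)\,\nu([b,\vmax])\ge2\kappa,\qquad |\psi|\le\kappa\Gamma\ \text{ on }[0,\vmax].
\]
Put $r_n=G_n(b)/G_n(a)$. Then $r_1=1$, and $r_{n+1}\le Lr_n$ because $(1-e^{-y})/y$ is decreasing. Also $\ln G_n$ is a nondecreasing concave function of $\lambda(v)$. Hence
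\[
G_n(\vmax)\le r_n^{A}\,G_n(b),\qquad\text{where } A=\frac{\lambda(\vmax)-\lambda(b)}{\lambda(b)-\lambda(a)}\le L\,\frac{\vmax-b}{b-a}.
\]

If $r_n<\Gamma$ for all $n$, then $G_\infty(\vmax)\le\Gamma^AG_\infty(b)\le\Gamma^AZ/\nu([b,\vmax])$.

Otherwise, take the first $n$ with $r_n\ge\Gamma$, so that $r_n\le L\Gamma$. By \eqref{eq:lencons}, and since $\psi\ge0$ on $[a,b]$,
\[
\kappa\Gamma Z\ge\int\psi G_n\,d\nu\ge2\kappa G_n(b)-\kappa\Gamma G_n(a)\ge\kappa G_n(b).
\]
So $G_\infty(\vmax)\le G_n(\vmax)\le(L\Gamma)^A\,\Gamma Z$.

In both cases, the final value has density at most a constant $C$ with respect to $F$. Since $F$ has no atom at $\vmax$, there is $\eta>0$ with $C\,F((\vmax-\eta,\vmax])\le1/2$. Then $W^{\mathrm{len}}(\theta)\le(\vmax-\eta/2)/\gamma$. The last assertion follows from Theorem~\ref{thm:reversal}(a).
\end{proof}

\section{Proofs for Section \ref{sec:finite}}\label{app:finite}

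In this appendix $F$, $\theta$ and $\gamma$ are fixed, and $o(1)$ refers to $N\to\infty$.

\subsection{Properties of long rankings}

Write $\lambda_i=\lambda(v_i)$. Let $\sigma_j$ be the candidate in position $j$, let $\pi_i$ be the position of candidate $i$, and put $p_{ij}=\Pr[\pi_i=j]$. Let $\Lambda_j=\sum_{k\ge j}\lambda_{\sigma_k}$. A ranking $\sigma$ has probability $\prod_j\lambda_{\sigma_j}/\Lambda_j$. In particular,
\begin{equation}\label{eq:hazard}
p_{ij}=\lambda_i\,\E\big[\mathbf 1\{\pi_i\ge j\}/\Lambda_j\big].
\end{equation}
Define
\[
n(x)=\sum_le^{-\lambda_lx},\qquad\Lambda(x)=\sum_l\lambda_le^{-\lambda_lx},\qquad n_j=N-j+1,
\]
and let $x_j\ge0$ solve $n(x_j)=n_j$. Fix $\delta\in(0,1)$, and call position $j$ \emph{regular} if $n_j\ge N^\delta$. Let $Y_i$ be the value of the highest-ranked candidate other than $i$.

\begin{lemma}\label{lem:positions}
\begin{enumerate}
\item[(a)] For all $i$ and $j$, $p_{ij}\ge N^{-L-1}/L$.
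\item[(b)] Uniformly over all $i$ and all regular $j$,
\[
\Pr[\pi_i\ge j]=(1+o(1))\,e^{-\lambda_ix_j},\qquad p_{ij}=(1+o(1))\,\frac{\lambda_ie^{-\lambda_ix_j}}{\Lambda(x_j)} .
\]
\item[(c)] For each continuous $h$, uniformly over all $i$ and $j$, $\E[h(Y_i)\mid\pi_i=j]=\int h\,d\nu+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) When $i$ and $k\ge1$ others remain to be ranked, $i$ is passed over with probability at least $k/(k+L)\ge(k/(k+1))^L$. So $i$ comes last with probability at least $N^{-L}$. Now apply \eqref{eq:hazard} with $\Lambda_j\le LN$.

(b) Fix $\eta\in(0,1)$. Put $x^+=x_j+\eta$ and $x^-=\max\{x_j-\eta,0\}$, and let $A^\pm=\{l:T_l>x^\pm\}$. We have $e^{-L\eta}n_j\le\E|A^+|\le e^{-\eta}n_j$. Also, either $\E|A^-|\ge e^{\eta}n_j$ or $A^-$ contains every candidate. By Chernoff bounds, the following hold outside an event of probability $\exp(-\Omega(N^\delta))$, with constants depending only on $\eta$ and $L$:
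\[
|A^+|\le n_j\le|A^-|,\qquad\sum_{l\in A^+}\lambda_l\ge(1-\eta)\Lambda(x^+),\qquad\sum_{l\in A^-}\lambda_l\le(1+\eta)\Lambda(x^-).
\]
When they hold, $A^+\subseteq\{l:\pi_l\ge j\}\subseteq A^-$, and therefore
\[
(1-\eta)e^{-L\eta}\le\Lambda_j/\Lambda(x_j)\le(1+\eta)e^{L\eta}.
\]
Moreover, $\Pr[i\in A^\pm]$ is within a factor $e^{L\eta}$ of $e^{-\lambda_ix_j}$. Since $x_j\le\ln N$, we have $e^{-\lambda_ix_j}\ge N^{-L}$. We also have $\Lambda(x_j)\le LN$ and $\Lambda_j\ge1$. So the exceptional event makes a negligible relative contribution to $\Pr[\pi_i\ge j]$ and to \eqref{eq:hazard}. As $\eta$ was arbitrary, (b) follows.

(c) Let $k_0=\lceil\sqrt N\rceil$. The law that picks $v_l$ with probability $\lambda_l/\Lambda_1$ converges weakly to $\nu$. Deleting at most $k_0$ candidates changes it by $O(k_0/N)$ in total variation. This settles the case $j=1$. For $2\le j\le k_0$ and $l\ne i$, generating the ranking one position at a time gives
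\[
\Pr[\sigma_1=l,\ \pi_i=j]=(1+O(k_0/N))\,\lambda_l\lambda_i/\Lambda_1^2 ,
\]
which settles these $j$.

Now let $j>k_0$. For $k\le k_0$, exchanging the candidates in positions $1$ and $k$ is a bijection of the event $\{\pi_i=j\}$. It changes only the denominators $\Lambda_2,\dots,\Lambda_k$, each by at most $L$, and each of them is at least $N-k_0$. So it changes the probability of a ranking by a factor $1+O(k_0/N)$. Averaging over $k$ gives
\[
\E[h(v_{\sigma_1})\mid\pi_i=j]=\E[\bar h\mid\pi_i=j]+o(1),\qquad\text{where }\bar h=\frac1{k_0}\sum_{k\le k_0}h(v_{\sigma_k}).
\]
For $k\le k_0$, the conditional mean of $h(v_{\sigma_k})$ given $\sigma_1,\dots,\sigma_{k-1}$ is $\int h\,d\nu+o(1)$, uniformly. By Azuma's inequality, for each fixed $\eta>0$ the event $|\bar h-\int h\,d\nu|>\eta$ has probability $\exp(-\Omega(\sqrt N))$. By (a), its probability given $\pi_i=j$ is still $o(1)$.
\end{proof}

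\subsection{Best responses in the finite market}

Consider any firm after the first. Let $w_i$ be the probability that candidate $i$ is busy. The identity of the busy candidate is independent of this firm's ranking.

Among free positions, the first is the best, by the exchange argument of \cite{dil}. Indeed, fix the busy candidate and her position, and pair the rankings that differ by exchanging the candidates in two given free positions. If their values differ, the ranking with the higher value earlier is strictly more likely. For large $N$ the free candidates do not all have the same value, so the earlier position is strictly better.

The firm's strategy is therefore described by the probability $s_j\in[0,1]$ of switching to the first free candidate when the busy candidate is in position $j$. For a function $h$ of the value, put
\[
B_j[h]=\sum_iw_i\,p_{ij}\,h(v_i).
\]
The firm switches with probability $f=\sum_js_jB_j[1]$. By Lemma~\ref{lem:positions}(c), there is a sequence $\eta_N\to0$, independent of $w$ and $j$, such that every best response satisfies
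\begin{equation}\label{eq:br}
s_j>0\ \Rightarrow\ B_j[v-c]\le\eta_NB_j[1],\qquad\quad s_j<1\ \Rightarrow\ B_j[v-c]\ge-\eta_NB_j[1].
\end{equation}

The next lemma takes the place of \eqref{eq:indiff}.

\begin{lemma}\label{lem:approx}
Assume the herding regime. Let $\eps>0$ and $0<\alpha'<e^{\theta(c-\vmin)}$. There is a constant $C$ such that, for all large $N$, every $w$ and every best response,
\[
\sum_js_jB_j[\psi]\le2\eps f+CN^{-\alpha'} .
\]
\end{lemma}

\begin{proof}
Choose $u>\vmin$ and $\delta\in(0,1)$ with $(1-\delta)\lambda(c)/\lambda(u)\ge\alpha'$, and define regular positions using this $\delta$. Call $j$ \emph{exceptional} if it is regular, $s_j>0$, and $B_j[\psi]>\eps B_j[1]$.

\medskip\noindent\textbf{Case 1: no position is exceptional.} The regular positions contribute at most $\eps f$. Let $k$ be the last regular position. A fraction of the candidates that is bounded away from zero have value at most $u$. Hence
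\[
2N^\delta\ge n(x_k)\ge\Omega(N)\,e^{-\lambda(u)x_k}.
\]
By Lemma~\ref{lem:positions}(b), every $i$ with $v_i>c$ then has
\[
\Pr[\pi_i\ge k]\le2e^{-\lambda(c)x_k}=O(N^{-\alpha'}).
\]
Only these candidates have $\psi(v_i)>0$. So the remaining positions contribute at most $O(N^{-\alpha'})$.

\medskip\noindent\textbf{Case 2: some position is exceptional.} Let $k$ be the first one. The positions before $k$ contribute at most $\eps f$. Put
\[
b=\sum_{j\ge k}B_j[1],\qquad Q[h]=\frac1b\sum_{j\ge k}B_j[h].
\]
Thus $Q[h]$ is the mean of $h$ at the busy candidate's value, given that her position is at least $k$. By Lemma~\ref{lem:positions}(b), for bounded $h$,
\[
\Lambda(x_k)B_k[h]/b=Q[\lambda h]+o(1).
\]
Here and below, the error terms are uniform in $w$ and $k$. Apply this to the first implication in \eqref{eq:br}, and to the inequality $B_k[\psi]>\eps B_k[1]$. We get
\begin{equation}\label{eq:Q}
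Q[\psi]\le o(1),\qquad Q[\lambda\psi]\ge\eps-o(1).
\end{equation}

We first show that $b=O(f)$. Let $\ell=\lambda(c)\in[1,L]$ and $J(v)=(\lambda(v)-\ell)(v-c)\ge0$. Then
\[
\psi=\ell\,(v-c)+J,\qquad \lambda\psi-\ell\psi=\lambda J\le LJ .
\]
With \eqref{eq:Q}, these give
\[
\ell\,Q[v-c]=Q[\psi]-Q[J]\le(1+\ell/L)\,Q[\psi]-Q[\lambda\psi]/L\le-\eps/L+o(1).
\]
So $Q[v-c]\le-\eps/L^2+o(1)$. On the other hand, $v-c\ge-c$, so the second implication in \eqref{eq:br} gives
\[
b\,Q[v-c]=\sum_{j\ge k}s_jB_j[v-c]+\sum_{j\ge k}(1-s_j)B_j[v-c]\ge-cf-\eta_Nb .
\]
Hence $b\le2cL^2f/\eps$ for large $N$.

Finally, $\psi\ge\ell\,(v-c)$. Using \eqref{eq:br} and \eqref{eq:Q} again,
\[
\sum_{j\ge k}s_jB_j[\psi]=b\,Q[\psi]-\sum_{j\ge k}(1-s_j)B_j[\psi]\le b\,(o(1)+\ell\eta_N).
\]
This is at most $\eps f$ for large $N$.
\end{proof}

\subsection{Convergence}

Let $f_t^N$ be the probability that firm $t+1$ switches in the finite market.

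\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(a) We use induction on $t$. The case $t=1$ is immediate. Suppose that the claim holds for $t$, and consider firm $t+1$.

Fix $X>\tau_t$. Positions with $x_j\le X$ have $n_j\ge Ne^{-LX}$, so they are regular for large $N$. The gaps $x_{j+1}-x_j\le\ln(n_j/n_{j+1})$ at these positions tend to zero. By Lemma~\ref{lem:positions}(b), $\Pr[x_{\pi_i}\ge x]-e^{-\lambda_ix}\to0$ for each $x\le X$, uniformly in $i$.

The same lemma and the induction hypothesis give
\[
B_j[v]/B_j[1]=M_t(x_j)+o(1),
\]
uniformly over positions with $x_j\le X$. Here $M_t$ is the strictly decreasing function from the proof of Lemma~\ref{lem:window}. Fix $\eta>0$. By \eqref{eq:br}, for large $N$ we have $s_j=0$ when $x_j\le\tau_t-\eta$, and $s_j=1$ when $\tau_t+\eta\le x_j\le X$.

Letting $\eta\to0$ and $X\to\infty$, we conclude that a busy candidate $i$ is dropped with probability $q_t(v_i)+o(1)$, uniformly in $i$. By Lemma~\ref{lem:positions}(c), for every continuous $h$,
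\[
\E[h(V^N_{t+1})]\to\int h\,(1-q_t)\,d\mu_t+f_t\int h\,d\nu=\int h\,d\mu_{t+1}.
\]

(b) Fix $\alpha'$ with $\alpha<\alpha'<e^{\theta(c-\vmin)}$, and fix $a\in(v^*,\vmax)$, so that $H(a)>0$. Define the potential
\[
\phi(v)=\psi(a)-\psi(v\wedge a)\ge0,\qquad\Phi_t^N=\E[\phi(V_t^N)].
\]
The value changes only at a switch. Given a switch, the mean of $\psi(V_{t+1}^N\wedge a)$ is $H(a)+o(1)$ by Lemma~\ref{lem:positions}(c). Also $\psi(V^N_t\wedge a)\le\psi(V^N_t)$ by \eqref{eq:min}. Applying Lemma~\ref{lem:approx} with $\eps=H(a)/8$, we obtain, for all large $N$ and all $t$,
\[
\Phi_t^N-\Phi_{t+1}^N\ge(H(a)-o(1))f_t^N-\sum_js_jB_j[\psi]\ge\tfrac12H(a)f_t^N-CN^{-\alpha'} .
\]
Fix an index $t_0$ and sum over $t_0\le t\le N^\alpha$. Since $\Phi_t^N\ge0$ and $\alpha<\alpha'$, part (a) gives
\[
\limsup_{N\to\infty}\sum_{t_0\le t\le N^\alpha}f_t^N\le\frac2{H(a)}\int\phi\,d\mu_{t_0} .
\]

As $t_0\to\infty$, the integral tends to $\int\phi\,d\mu_\infty$. By Theorem~\ref{thm:main}, $\mu_\infty$ has no mass below $v^*$, so
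\[
\int\phi\,d\mu_\infty\le(\psi(a)-\psi(v^*))\,\mu_\infty([v^*,a)).
\]
We also have
\[
H(a)=H(a)-H(v^*)\ge(\psi(a)-\psi(v^*))\,\nu([a,\vmax]).
\]
Therefore
\[
\lim_{t_0\to\infty}\ \limsup_{N\to\infty}\sum_{t_0\le t\le N^\alpha}f_t^N\le\frac{2\,\mu_\infty([v^*,a))}{\nu([a,\vmax])} .
\]
Let $a$ decrease to $v^*$. The numerator tends to zero because $F$, and hence $\mu_\infty$, has no atom at $v^*$. The denominator tends to $\nu((v^*,\vmax])>0$. So the left side is zero.

It follows that the probability of any switch between firm $t_0$ and firm $t_N$ is arbitrarily small when $t_0$, and then $N$, are large. Together with part (a) and the convergence $\mu_{t_0}\to\mu_\infty$, this shows that $V^N_{t_N}$ converges in distribution to $V_\infty$. It also shows that firm $t_N$ picks the busy candidate with probability tending to one. Its expected utility thus tends to $\E[V_\infty]/\gamma=W(\theta)$.
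\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Theorem~\ref{thm:finite}(b) with $\alpha=1$ applies to every sequence with $\sqrt N\le t_N\le N$. So the expected utilities of these firms converge to $W$ uniformly, and $A_N\to W$ at each accuracy in question. The two claims now follow from Theorem~\ref{thm:reversal}(b) and Theorem~\ref{thm:collapse}.
\end{proof}

\end{document}
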